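# k-Flexibility: Re-publishing Dynamic Datasets When the Adversary Knows Every Other Tuple

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao and Tao's m-invariance lets a publisher release a table repeatedly, under insertions and deletions, with disclosure risk at most 1/m. That bound assumes an adversary who knows neither the anonymization algorithm nor anybody's sensitive value. It also comes with no limit on the number of counterfeit tuples.

We keep the release format and the uniform (random-world) prior, and obtain risk at most 1/m against an adversary who knows the algorithm and all sensitive values except the target's. The bound holds for every output and every sequence of insertions and deletions. With λ > m possible sensitive values and N insertions, our algorithm uses, with high probability, (λ−1)/(λ−m) + ε counterfeits per tuple, plus a number polylogarithmic in N. In the worst case (λ−1)/(λ−m+1) per tuple are necessary. For risk thresholds in (1/λ, 1) that are not reciprocals of integers, our upper and lower rates coincide. Groups have polylogarithmic size. The cost bounds are asymptotic and have large constants.

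**Categories and Subject Descriptors:** H.2.7 [Database Administration]: Security, integrity, and protection.

**General Terms:** Algorithms, Security, Theory.

**Keywords:** Privacy, Re-publication, Corruption, Counterfeits.

## 1. INTRODUCTION

Consider a clinic that publishes its patient table every month. It divides the patients into groups and widens their *quasi-identifier* (QI) values, such as age, into intervals shared by each group. The *sensitive* values, such as diagnoses, are listed unchanged. Even if each release is harmless alone, a reader can intersect the groups of a patient who appears in several releases.

Xiao and Tao [24] answered this attack with *m-invariance*. Each group has at least m rows, all with different sensitive values. This set of values is the group's *signature*, and all the groups that ever host a given tuple must have the same signature. Missing values are supplied by *counterfeit* rows. Their main result [24, Lemma 3] states that, in an m-invariant sequence, at most a 1/m fraction of the reconstructions consistent with the principle give any tuple its true value. Their algorithm produces such a sequence when every batch of insertions is *m-eligible*, meaning that no value makes up more than 1/m of it.

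### 1.1 Motivation

The guarantee does not survive the disclosure of one sensitive value. The releases in Table 1 are 3-invariant, yet they show that Dev has the same disease as Ada. Ada therefore learns Dev's diagnosis, and so does anyone who has *corrupted* Ada, that is, learned her value. A larger m does not help. Attacks of this kind were identified in [13, 19].

| Release | Members of the group | Published values | Counterfeits |
|---|---|---|---|
| 1 | Ada, Ben, Cho | asthma, flu, ulcer | 0 |
| 2 | Ben, Cho, Dev | asthma, flu, ulcer | 0 |

*Table 1: One corruption defeats m-invariance*

Knowledge of the algorithm is a second threat, because the publisher's decisions reveal facts about its input [23, 25].

A simple remedy for both is to give each tuple a group of its own, with m−1 random counterfeit values that never change. We call this method *independent decoys*; it is a form of subset privacy [22]. It multiplies the size of the table by m, whereas the first design goal in [24] is to keep counterfeits few. Tuples must therefore share counterfeits. However, deletions force the survivors into new groups, and each new group gives an informed adversary another chance to exclude values.

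### 1.2 Contributions

Let λ > m ≥ 2 be the number of possible sensitive values, and N the number of tuples inserted so far. Our main result, Theorem 1, improves on [24] in three respects.

1. Under the random-world prior, the risk is at most 1/m even if the adversary knows the algorithm and the values of all other tuples. This bound has no failure probability.
2. The input need not be eligible.
3. With high probability, a release has at most (λ−1)/(λ−m) + ε counterfeits per tuple, plus O(log⁴ N) in all.

The third bound is nearly the best possible, as Table 2 shows. If the risk threshold lies strictly between 1/k and 1/(k−1), where 2 ≤ k ≤ λ, the optimal rate is exactly (λ−1)/(λ−k+1).

| Method | Adversary knows the algorithm and other values | Worst-case counterfeits per tuple | m = 10, λ = 1000 |
|---|---|---|---|
| Any online m-invariant method (Lemma 9) | no | ≥ m/(1 + (m−1)²/(λ−1)) − 1 | ≥ 8.25 |
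| Independent decoys | yes | m − 1 | 9 |
| **Theorem 1** | yes | (λ−1)/(λ−m) + ε | 1.0091 + ε |
| Any method (Lemma 3) | yes | ≥ (λ−1)/(λ−m+1) | ≥ 1.008 |

*Table 2: Cost of risk 1/m on large tables*

Our groups have O(log³ N) real tuples, while those of [24] can have as few as m. We show that some growth is unavoidable if group membership is public and independent decoys are to be beaten (Lemma 4). We also obtain lower rates for independent, diverse values (Theorem 2). Finally, a variant of our algorithm is m-invariant as well, so the guarantee of [24] and ours can hold together (Theorem 3).

The main idea is to let the publisher choose *in hindsight* which tuples share counterfeits. It only tests whether a suitable choice exists. Before each test it tightens all the earlier constraints involved by a random amount, which makes a failed test safe to reveal too.

Section 2 sets up the problem, and Section 3 develops the principle and its lower bounds. Section 4 gives the algorithm, which Section 5 compares with m-invariance. Sections 6 and 7 cover earlier work and open questions. Proofs are deferred to the appendix.

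## 2. FUNDAMENTAL DEFINITIONS

Let V be the set of λ sensitive values, and T(j) the microdata at the j-th release. The tuples of the current table are called *live*. As in [24], a tuple keeps its value throughout its lifespan.

The *schedule* consists of the identifiers, QI values and lifespans of all tuples. It is fixed in advance and known to the adversary, but the publisher sees it only as time passes. An *assignment* σ gives each tuple a value in V. We write σ[t←v] for σ with the value of t changed to v, and $c_v(\sigma,X)$ for the number of tuples in a set X that have value v.

**DEFINITION 1 (RELEASE [24]).** A release T\*(j) is built on a partition of T(j) into groups. Each group shows QI intervals covering its tuples, one row with the true sensitive value of each tuple, and any number of counterfeit rows. The number of counterfeits in each group is published too. The rows of a group are unordered.

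An *algorithm* is online, may be randomized, and must produce a release at every timestamp. For a fixed schedule, P(O | σ) is the probability that its first n releases are O.

**DEFINITION 2 (RISK).** If P(O | σ) > 0, the risk of a tuple t is

$$\mathrm{risk}(t)=\frac{P(O\mid\sigma)}{\sum_{v\in V}P(O\mid\sigma[t\leftarrow v])}.$$

An algorithm is **ρ-safe** if risk(t) ≤ ρ for every schedule, n, σ, O and t.

The *random-world prior* makes all assignments equally likely. Under it, risk(t) is the posterior probability of t's true value, given the releases, the algorithm and all other values. This is the algorithm-aware risk of Xiao, Tao and Koudas [25], with the fully informed adversary of Lee and Clifton [15]. It differs from the count of reconstructions in [24], which ignores the algorithm.

**LEMMA 1.** *Suppose the algorithm is ρ-safe and the prior is uniform. For any set S of tuples, and given any knowledge of the values outside S, each joint guess of the values in S has posterior probability at most $\rho^{|S|}$. Given the releases, any two tuples have equal values with probability at most ρ.*

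The second statement excludes the attack of Table 1.

## 3. THEORY OF PRIVACY PROTECTION

From now on, k is an integer with 2 ≤ k ≤ λ, and

$$b=\lambda-k+1 .$$

### 3.1 k-Flexibility

**DEFINITION 3 (k-FLEXIBILITY).** A set F of assignments is **k-flexible** if, for every σ ∈ F and every tuple t, at least k values v satisfy σ[t←v] ∈ F.

Such sets are known in learning theory, where the case k = 2 is called a pseudo-cube [8, 9]. No safe algorithm can avoid them.

**LEMMA 2.** *If an algorithm is ρ-safe with ρ < 1/(k−1), then for every output O the set {σ : P(O | σ) > 0} is k-flexible.*

### 3.2 The Price of Flexibility

In a flexible set we can move tuples one at a time until any chosen k−1 values are vacated. Every release must leave room for the result.

**LEMMA 3.** *Suppose an algorithm is ρ-safe with ρ < 1/(k−1). In each release T\*(j), the number of counterfeits is at least*

1. *the number of tuples in T(j) that carry any given k−1 values;*
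2. *(k−1)|T(j)|/b;*
3. *(λ−1)|T(j)|/b, if all tuples of T(j) have the same value.*

With k = m, part 1 shows that eligibility does not remove the cost. A table with m equally frequent values needs at least 1 − 1/m counterfeits per tuple.

Sharing counterfeits also requires large groups.

**LEMMA 4.** *Fix 2 ≤ m ≤ λ and ε ∈ (0,1). Consider a (1/m)-safe algorithm whose releases, with the schedule so far, determine the members of each group. Suppose that on all inputs with at most N tuples, every group has at most g real tuples, and every release with |T(j)| ≥ √N has at most (m−1−ε)|T(j)| counterfeits in expectation. Then*

$$g\ge(1-o(1))\,\frac{\ln\ln N}{\ln(m\lambda)}.$$

### 3.3 Boxings

We certify flexibility as follows. The positive integers B and L are fixed in Section 4.

**DEFINITION 4 (BOXING).** Let S be an ordered set of tuples. A **boxing** of S for σ partitions S into *boxes* of at most B tuples. Each box X has *capacities* $q_X(v)\in\{0,\dots,B\}$, one for each v ∈ V, subject to three conditions.

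- (B1) $c_v(\sigma,X)\le q_X(v)$ for all v.
- (B2) Any b values have total capacity at least |X|.
- (B3) Each prefix of S *splits* at most L boxes. A box is split if the prefix contains some but not all of its tuples.

The **load** of a set D ⊆ S on a value v is $\sum_X\min\{q_X(v),|X\cap D|\}$.

Condition (B3) is needed only for the running time.

**EXAMPLE 1.** Let λ = 6 and k = 3, so b = 4. Put four flu patients in a box, with capacity 4 for flu and 1 for each other disease. However three of the patients are placed, they fill at most three values, so the fourth has at least three choices. The box needs 9 rows, whereas independent decoys need 12. ∎

**LEMMA 5.** *Take a boxing of S for σ, and a tuple t ∈ S.*

1. *The load of D on v is at least $c_v(\sigma,D)$.*
2. *For at least k values v, the same boxing is a boxing for σ[t←v].*
3. *For every v, there is a boxing for σ[t←v] in which each load is larger by at most 1.*
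4. *Restricting the boxes to a contiguous part S′ of S gives a boxing of S′, with the same loads on subsets of S′.*

Boxes cannot simply be published as permanent groups. Deletions could leave one survivor in each box, and each survivor would keep a full set of counterfeits. Our boxes are never published, and they may be chosen afresh at every step.

## 4. k-FLEXIBLE GENERALIZATION

### 4.1 The Algorithm

Assume for now that at most N ≥ 2 tuples are ever inserted. The parameters are ε, η, π ∈ (0,1], δ ∈ (0,1), and an integer B ≥ λ/ε. The parameter π bounds how concentrated the values are expected to be, and π = 1 covers all inputs. Define

$$a=\frac{\pi}{b-1+\pi},\qquad \beta_\pi=a(\lambda-1),\qquad J=\lfloor\log_2N\rfloor+1,\qquad L=J(\lceil1/\varepsilon\rceil+1),$$

$$K=\big((N+1)^{B+\lambda}(B+1)^{\lambda}\big)^{L},\qquad \Gamma=\ln\frac{9\lambda NK^2}{\delta},$$

$$A=\lceil6L\Gamma/\eta\rceil+2LB,\qquad s=\lceil2\lambda A/\varepsilon\rceil .$$

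The algorithm has four phases: *grouping*, *budgeting*, *testing* and *publication*.

**Grouping.** We maintain a forest of *cells*. A cell is a set of tuples, fixed when the cell is created, together with a *rank*. The current roots are the *active* cells. Each inserted tuple becomes a leaf cell of rank 0. Before a release, we apply two rules until neither applies, breaking ties by the schedule alone.

- *Shrink.* If an active cell C has |C| ≥ s and fewer than |C|/(1+ε) live tuples, it gets a parent of the same rank. The parent consists of the live tuples of C.
- *Merge.* If two active cells have equal rank and fewer than s tuples each, they get a common parent of the next rank. The parent consists of their live tuples.

Cells may be empty. Children are ordered when their parent is created. Let $U_C$ be the tuples at the leaves of the subtree of C, from left to right. The forest does not depend on σ.

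**LEMMA 6.** *There are at most 3N cells, each with fewer than 2s tuples. A path from a leaf to a root has at most L cells. At release j, each live tuple is in exactly one active cell, and*

$$\sum_{C\text{ active}}\max\{|C|,s\}\le(1+\varepsilon)|T(j)|+Js .$$

**Budgeting.** When a cell C is created, draw independent integers $Z_{C,v}$ with $\Pr[Z_{C,v}=z]\propto e^{-\eta|z|/(4L)}$. The *budget* of C is

$$h_C(v)=\Big\lceil(1-a)\big(c_v(\sigma,C)+Z_{C,v}\big)+a|C|+\frac{|C|}{B}\Big\rceil+A .$$

The cell also has a *limit* for each value v, initially $h_C(v)$.

**Testing.** Immediately afterwards, draw an integer $G_C\ge0$ with $\Pr[G_C\ge x]=e^{-\eta x/2}$ for x = 0, 1, …. Subtract $G_C$ from all limits of all cells in the subtree of C, including C. The test *passes* if $U_C$ has a boxing for σ in which the loads of every cell of the subtree are within its limits. After the first failed test, budgeting and testing stop for good, while grouping continues.

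**Publication.** The live tuples of each active cell C, if it has any, form a group with the smallest covering QI intervals. If no test has failed, the group has $h_C(v)$ rows with value v. Otherwise a group of ℓ tuples has ℓ rows of every value.

### 4.2 Privacy

A passed test confines σ to a flexible set. A failed test is almost equally likely for two assignments that differ in one tuple, because of the random tightening. Together these facts give the following bound, which holds for all choices of the parameters.

**LEMMA 7.** *The algorithm always produces valid releases, and it is $(e^{\eta}/k)$-safe.*

### 4.3 The Number of Counterfeits

We now construct a boxing that passes the test of a cell C. For each cell E in the subtree of C, the *class* of E consists of the tuples whose highest cell in that subtree is E. Cut each class, in the order of $U_C$, into *blocks* of exactly B tuples and a remainder of fewer than B.

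The *canonical boxing* uses the blocks and the nonempty remainders as boxes. A block X has capacities

$$q_X(v)=\lceil(1-a)\,c_v(\sigma,X)+aB\rceil ,$$

and a remainder X has $q_X(v)=|X|$ for all v.

A block is *light* if any k−1 values are carried by at most πB of its tuples. For π = 1 every block is light. A run is *quiet* if all $|Z_{C,v}|\le4L\Gamma/\eta$ and all $G_C\le2\Gamma/\eta$.

**LEMMA 8.** *A run is quiet with probability at least 1 − δ/K². In a quiet run in which all blocks are light, the canonical boxing passes every test. In that case release j has at most*

$$\big(\beta_\pi+(\lambda+4)\varepsilon\big)|T(j)|+(\lambda+2)Js$$

*counterfeits.*

The theorems need no advance bound on the input. In them, N ≥ 2 denotes the number of tuples inserted so far.

**THEOREM 1.** *Fix 2 ≤ k ≤ λ, ρ > 1/k, β > (λ−1)/(λ−k+1) and δ ∈ (0,1). There is a ρ-safe algorithm with the following properties on every schedule and assignment.*

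1. *With probability at least 1 − δ, every release j has at most β|T(j)| + O(log⁴ N) counterfeits.*
2. *Every group has O(log³ N) real tuples.*
3. *The expected time per release is polynomial in N, assuming exact sampling of geometric variables.*

*In particular, for m < λ, risk 1/m is attained with any β > (λ−1)/(λ−m).*

By Lemma 3(3), the condition on β cannot be weakened below (λ−1)/(λ−k+1) when ρ < 1/(k−1). Diverse data allow a lower rate.

**THEOREM 2.** *Fix k, ρ and δ as above, and π₀ ∈ (0,1). For every*

$$\beta>\frac{\pi_0(\lambda-1)}{\lambda-k+\pi_0}$$

*there is a ρ-safe algorithm with the following property. Suppose the values are independent, and for each tuple any k−1 values have total probability at most π₀. Then, with probability at least 1 − δ, every release j has at most β|T(j)| + polylog N counterfeits.*

The distributions may be unknown, and may depend on the QI values and lifespans. Safety holds even if the assumption on them is false. For uniform values the threshold on β is (k−1)/b, which matches Lemma 3(2).

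### 4.4 Discussion

The padding in a budget is a known function of the cell's size and counts. If a < 1 and no test has failed, an analyst who is told |C| can invert it and recover each $c_v(\sigma,C)$ up to noise and rounding.

The guarantee has limits. If most of a cell has one value, the release shows this, and an adversary who believes that values are correlated can exploit it. We prove no bound on the width of the QI intervals, although the publisher can run a separate copy in each fixed region of the QI space and pay the additive term once per region. The additive term is far too large for tables of the size tested in [24], and we report no experiments.

## 5. COMPARISON WITH m-INVARIANCE

In the experiments of [24], m-invariance needs very few counterfeits. By Lemma 3(2), no algorithm with our guarantee can match those numbers. In the worst case the comparison is reversed, even on inputs that [24] accepts.

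**LEMMA 9.** *Let 2 ≤ m ≤ λ. For every online m-invariant method there are arbitrarily large m-eligible tables T(1) ⊇ T(2) for which the second release has, in expectation, at least*

$$\frac{m}{1+(m-1)^2/(\lambda-1)}\,|T(2)|$$

*rows.*

The two guarantees can also be combined.

**THEOREM 3.** *Suppose V is partitioned into sets of M values each, where M > m. Fix β > m/(M−m) and δ ∈ (0,1). There is a (1/m)-safe algorithm whose output is m-invariant on every input, with these sets as signatures. If the values are independent and uniform, then with probability at least 1 − δ every release j has at most β|T(j)| + polylog N counterfeits.*

So the conclusion of [24, Lemma 3] can be kept while adding protection against knowledge of the algorithm and any number of corruptions. On uniform data, large signatures make the rate of counterfeits small.

## 6. RELATED WORK

The first line of work concerns re-publication. Byun et al. [5] treated insertions, and Xiao and Tao [24] added deletions. Later principles allow values to change [1, 3, 16], which we do not consider. Tobar Nicolau et al. [21] minimize the counterfeits and deletions needed for m-eligibility. The closest papers are by Riboni and Bettini [19], on compromised tuples, and by He, Barman and Naughton [13], on equivalence attacks. To our knowledge, neither bounds the risk against an adversary who knows the algorithm and all other values.

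The second line strengthens the adversary for a single release. Martin et al. [17] bound disclosure under a limited number of background facts. Wong et al. [23] and Xiao, Tao and Koudas [25] consider knowledge of the algorithm. Tao et al. [20] resist corruption by perturbing sensitive values, which Definition 1 forbids. Subset privacy [22] keeps the true value but hides each record separately.

The third line is differential privacy. Continual counting [7, 11] has polylogarithmic error but may undercount, so its output need not contain the real tuples. Case, Honaker and Movahedi [6] never undercount and use little padding, but their privacy guarantee has a failure probability. Lemma 3 shows that removing all failure probability forces linear padding.

We borrow several tools:

- Ranks and merges follow the logarithmic method of Bentley and Saxe [2].
- The budget noise is the geometric mechanism [12].
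- A noisy test with a fallback is the propose-test-release pattern of Dwork and Lei [10].
- Boxing items with similar lifespans is used in storage allocation [4].
- The entropy argument for Lemma 4 is in the spirit of Montanari [18].

The new step is to test for a boxing chosen in hindsight while tightening all earlier limits together. This makes both outcomes of the test safe.

## 7. CONCLUSIONS

Under the random-world prior, counterfeited generalization can keep the risk at 1/m for any number of releases, even when the adversary knows the algorithm and every other value. When λ is much larger than m, about one counterfeit per tuple is sufficient on large tables, and it is necessary in the worst case.

Three questions remain. First, at risk exactly 1/m the optimal rate lies between (λ−1)/(λ−m+1) and (λ−1)/(λ−m), and we have not determined it. Second, our bounds on group size, of order log log N and log³ N, are far apart. Third, practical use would need smaller constants and a guarantee on the QI intervals.

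## REFERENCES

[1] A. Anjum et al. τ-safety: A privacy model for sequential publication with arbitrary updates. *Computers & Security*, 2017.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

[3] Y. Bu, A. W.-C. Fu, R. C.-W. Wong, L. Chen, and J. Li. Privacy preserving serial data publishing by role composition. In *VLDB*, 2008.

[4] A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold, and M. Thorup. OPT versus LOAD in dynamic storage allocation. *SIAM J. Comput.*, 2004.

[5] J.-W. Byun, Y. Sohn, E. Bertino, and N. Li. Secure anonymization for incremental datasets. In *Secure Data Management*, 2006.

[6] B. M. Case, J. Honaker, and M. Movahedi. The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy. arXiv:2110.08177, 2021.

[7] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

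[8] M. Charikar and C. Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

[9] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[10] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[11] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[12] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

[13] Y. He, S. Barman, and J. F. Naughton. Preventing equivalence attacks in updated, anonymized data. In *ICDE*, 2011.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[15] J. Lee and C. Clifton. Differential identifiability. In *SIGKDD*, 2012.

[16] F. Li and S. Zhou. Challenging more updates: Towards anonymous re-publication of fully dynamic datasets. arXiv:0806.4703, 2008.

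[17] D. Martin, D. Kifer, A. Machanavajjhala, J. Gehrke, and J. Halpern. Worst-case background knowledge for privacy-preserving data publishing. In *ICDE*, 2007.

[18] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[19] D. Riboni and C. Bettini. Cor-Split: Defending privacy in data re-publication from historical correlations and compromised tuples. In *SSDBM*, 2009.

[20] Y. Tao, X. Xiao, J. Li, and D. Zhang. On anti-corruption privacy preserving publication. In *ICDE*, 2008.

[21] A. Tobar Nicolau, J. Parra-Arnau, J. Forné, and E. Pallarès. m-Eligibility with minimum counterfeits and deletions for privacy protection in continuous data publishing. *IEEE TIFS*, 2024.

[22] G. Wang and J. Ding. Subset privacy: Draw from an obfuscated urn. arXiv:2107.02013, 2021.

[23] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, 2007.

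[24] X. Xiao and Y. Tao. m-Invariance: Towards privacy preserving re-publication of dynamic datasets. In *SIGMOD*, 2007.

[25] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM TODS*, 2010.

## APPENDIX

**Proof of Lemma 1.** Safety means that $P(O\mid\sigma)\le\rho\sum_vP(O\mid\sigma[t\leftarrow v])$ for all σ and t. Applying this to each t ∈ S in turn gives

$$P(O\mid\sigma)\le\rho^{|S|}\sum_{\sigma'}P(O\mid\sigma'),$$

where σ′ ranges over the assignments that agree with σ outside S. This is the first claim when all values outside S are known. Weaker knowledge gives an average of such posteriors. For the second claim, condition on all values except that of one of the two tuples, and average. ∎

**Proof of Lemma 2.** Suppose that P(O | σ) > 0 but at most k−1 values v have P(O | σ[t←v]) > 0. The largest of these terms is at least 1/(k−1) of their sum. On the corresponding input, risk(t) ≥ 1/(k−1) > ρ, a contradiction. ∎

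**Proof of Lemma 3.** Let W be any set of k−1 values. By Lemma 2, we can move the tuples of T(j) out of W one at a time, while the output keeps positive probability. The release is valid for the resulting assignment. Hence at least |T(j)| of its rows have values among the b values outside W.

The number of counterfeits is the number of rows minus |T(j)|. It is therefore at least the number of rows with values in W, which gives part 1. Averaging over all sets of b values shows that there are at least λ|T(j)|/b rows, which gives part 2. For part 3, average over the sets of b values that avoid the common value. At least (λ−1)|T(j)|/b rows carry other values, and all of them are counterfeit. ∎

**Proof of Lemma 4.** Put

$$\kappa=\frac{\varepsilon}{mg}(m\lambda)^{-g},\qquad r=\Big\lceil\frac{2\ln\lambda}{\kappa}\Big\rceil,\qquad N_j=r^{\,r+2-j}\lceil\sqrt N\rceil\quad(1\le j\le r+2).$$

We show that N₁ > N. This implies $r\ge(\ln N)^{1-o(1)}$, and the lemma follows because $r=O(g(m\lambda)^g)$.

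Suppose instead that N₁ ≤ N. Let T(1) have N₁ tuples with independent uniform values, and let T(j+1) be a uniformly random subset of T(j) of size $N_{j+1}$. Let $\mathcal F_j$ consist of the schedule and releases up to time j, together with the values outside T(j).

Let $H_j$ be the conditional entropy, in nats, of all the values in T(j) given $\mathcal F_j$. Let $e_j$ be the conditional entropy of a single value given $\mathcal F_j$, averaged over the tuples of T(j). Then $0\le e_j\le\ln\lambda$.

*Upper bound on $H_j$.* Fix an outcome of $\mathcal F_j$. By Lemma 1, each value of a tuple in T(j) has conditional probability at most 1/m. So each of the tuple's m likeliest values has probability at least 1/(mλ).

Call a group *short* if it has fewer than m rows per real tuple. In a short group, some value v is among the m likeliest values of more tuples than there are rows with value v. These tuples cannot all have value v. Under the product of their marginals, however, that event has probability at least $p=(m\lambda)^{-g}$.

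The sum of the marginal entropies of a group, minus its joint entropy, equals the relative entropy of the joint law with respect to the product of the marginals. For a short group this is at least −ln(1−p) ≥ p.

The release has at most $(m-\varepsilon)N_j$ rows in expectation. So, in expectation, at least $\varepsilon N_j/m$ tuples lie in short groups, and there are at least $\varepsilon N_j/(mg)$ short groups. Subadditivity over the groups gives

$$H_j\le N_j(e_j-\kappa).$$

*Lower bound on $H_j$.* Reveal the values of T(j) in an independent random order. Let φ(i) be the conditional entropy of the next value, given $\mathcal F_j$, the order and the revealed values, when i tuples remain. The chain rule gives $H_j=\sum_i\varphi(i)$. Since conditioning reduces entropy and the order is uniform, φ is nondecreasing.

When $N_{j+1}$ tuples remain, they are distributed as T(j+1), and $\mathcal F_{j+1}$ adds only one more release. Hence $\varphi(N_{j+1})\ge e_{j+1}$, and

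$$H_j\ge(N_j-N_{j+1})\,e_{j+1}.$$

The two bounds give $e_{j+1}\le e_j-\kappa+(\ln\lambda)/r\le e_j-\kappa/2$. After r+1 steps $e_{r+2}<0$, a contradiction. ∎

**Proof of Lemma 5.** Part 1 holds because $c_v(\sigma,X\cap D)\le\min\{q_X(v),|X\cap D|\}$ for each box X.

For part 2, let X be the box of t, and call v *full* if $c_v(\sigma,X\setminus\{t\})=q_X(v)$. The full values have total capacity at most |X|−1. By (B2) there are at most b−1 = λ−k of them. Each of the remaining values, of which there are at least k, can be given to t without violating (B1).

For part 3, replace $q_X(v)$ by $\min\{q_X(v)+1,B\}$ in the box X of t. This restores (B1), preserves (B2) and (B3), and raises each load by at most 1.

For part 4, keep the capacities and discard empty boxes. Removing tuples from a box preserves (B1) and (B2). If a prefix of S′ splits a restricted box, then the prefix of S that ends at the same tuple splits the original box. So (B3) holds too. Loads of subsets of S′ are unchanged. ∎

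**Proof of Lemma 6.** There are at most N leaves and fewer than N merges. Each shrink discards a deleted tuple permanently, so there are at most N shrinks. A merge produces fewer than 2s tuples, and a shrink reduces the size.

A cell of rank i has 2^i leaves below it, so there are at most J ranks. Within one rank on a path, the i-th shrink is applied to a cell of size at least s and less than $2s/(1+\varepsilon)^{i-1}$. Since $(1+\varepsilon)^{1/\varepsilon}\ge2$, we get i ≤ ⌈1/ε⌉. So a path has at most L cells.

Both rules keep each live tuple in exactly one active cell. When neither rule applies, at most one active cell of each rank has fewer than s tuples. Every other active cell has size at most 1+ε times its number of live tuples. Summing gives the inequality. ∎

**Proof of Lemma 7.** If C passed its test, Lemma 5(1) gives $c_v(\sigma,C)\le h_C(v)$. So the group of C has a row for each of its live tuples. After a failure this is immediate.

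Fix the schedule and a time n. Imagine that the noisy counts $c_v(\sigma,C)+Z_{C,v}$ are drawn for every cell, even after a failure. The *transcript* τ consists of:

- the noisy counts of all cells created by time n;
- the number $G_C$ of each passed test;
- the identity of the failed test, if there is one.

The releases are a function of τ and the schedule. For a fixed τ,

$$\Pr[\tau\mid\sigma]=w\cdot p(\sigma)\cdot\mathbf 1[\sigma\in F]\cdot f(\sigma).$$

Here w is the probability of the recorded numbers $G_C$, which does not depend on σ. The factor p(σ) is the probability of the recorded noisy counts. The set F consists of the assignments that pass all the passed tests, with the limits determined by τ. Finally, f(σ) is the probability of failing the failed test, and f = 1 if there is none. We examine the last three factors.

*The noisy counts.* Changing one value changes two counts by 1 in each of at most L cells. So p changes by a factor of at most $e^{2L\cdot\eta/(4L)}=e^{\eta/2}$.

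*The passed tests.* Limits never increase. By Lemma 5(4), an assignment that passes the test of a cell also passes the tests of its children. So F is defined by the tests of the highest passed cells alone. These cells have disjoint sets $U_C$, and the test of C involves only the values in $U_C$. Thus a given tuple affects at most one of these tests. By Lemma 5(2), F is k-flexible.

*The failed test.* Let C be its cell, and let $F_x$ be the set of assignments that pass it when $G_C=x$. Then $F_0\supseteq F_1\supseteq\cdots$, and $F_x$ is empty for large x because loads are nonnegative. Let x(σ) be the least x with $\sigma\notin F_x$. Then

$$f(\sigma)=\Pr[G_C\ge x(\sigma)]=e^{-\eta\,x(\sigma)/2}.$$

If σ and σ′ differ in one tuple and $\sigma\in F_{x+1}$, then $\sigma'\in F_x$ by Lemma 5(3). By symmetry, |x(σ) − x(σ′)| ≤ 1. So changing one value changes f by a factor of at most $e^{\eta/2}$.

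Now let Pr[τ | σ] > 0 and fix t. At least k values v have σ[t←v] ∈ F, and each of them satisfies $\Pr[\tau\mid\sigma[t\leftarrow v]]\ge e^{-\eta}\Pr[\tau\mid\sigma]$. Therefore

$$\sum_v\Pr[\tau\mid\sigma[t\leftarrow v]]\ \ge\ k\,e^{-\eta}\,\Pr[\tau\mid\sigma].\tag{1}$$

This also holds when Pr[τ | σ] = 0. Summing (1) over the transcripts that produce O gives $\mathrm{risk}(t)\le e^{\eta}/k$. ∎

**Proof of Lemma 8.** Each $Z_{C,v}$ violates its bound with probability at most $2e^{-\Gamma}$, and each $G_C$ with probability at most $e^{-\Gamma}$. The total is at most $3N(2\lambda+1)e^{-\Gamma}\le\delta/K^2$.

Assume that the run is quiet and that all blocks are light. A cell D is tightened at most L times, so by the choice of A its limit on v is always at least

$$(1-a)\,c_v(\sigma,D)+a|D|+|D|/B+2LB.\tag{2}$$

*The canonical boxing is a boxing.* Remainders clearly satisfy (B1) and (B2). For a block X, since 0 < a ≤ 1, we have $c_v(\sigma,X)\le q_X(v)\le B$. By lightness, any b values are carried by at least (1−π)B tuples of X. Their total capacity is thus at least

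$$(1-a)(1-\pi)B+abB=\big(1-\pi+a(b-1+\pi)\big)B=B .$$

For (B3), note that the class of E lies in the interval $U_E$. A prefix can split it only if E is on the path from the prefix's last leaf to C. There are at most L such classes. In each of them the boxes are consecutive, so at most one is split.

*Its loads are within the limits.* Let D be a cell in the subtree of C. The cells containing a tuple form an initial segment of the path upward from its leaf. Hence D is the disjoint union, over the at most L cells E on the path from D to C, of the intersection of $U_D$ with the class of E.

Each of these intersections is contiguous in its class. So it consists of whole blocks and at most 2B further tuples. The whole blocks contribute at most $(1-a)c_v(\sigma,D)+a|D|+|D|/B$ to the load of D on v, where the last term pays for rounding. All other boxes contribute at most 2LB. By (2), the test passes.

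*Counting rows.* The group of an active cell C has

$$\sum_vh_C(v)\le(1+\beta_\pi)|C|+\frac{\lambda|C|}{B}+\lambda\Big(\frac{4L\Gamma}{\eta}+1+A\Big)\le(1+\beta_\pi+\varepsilon)|C|+2\lambda A$$

rows. This is at most $(1+\beta_\pi+2\varepsilon)\max\{|C|,s\}$. By Lemma 6, the release has at most

$$(1+\beta_\pi+2\varepsilon)\big((1+\varepsilon)|T(j)|+Js\big)$$

rows. Subtracting |T(j)| and using $1+\beta_\pi\le\lambda$ and ε ≤ 1 gives the claim. ∎

**Proof of Theorem 1.** First suppose that the bound N is known. Take π = 1, so that $\beta_\pi=(\lambda-1)/b$. Take

$$\eta=\min\{1,\ln(\rho k)\},\qquad \varepsilon=\min\Big\{1,\frac{\beta-\beta_\pi}{\lambda+4}\Big\},\qquad B=\lceil\lambda/\varepsilon\rceil .$$

Then J and L are O(log N), Γ = O(log² N), and s = O(log³ N). Safety and properties 1 and 2 follow from Lemmas 6, 7 and 8.

*Running time.* To perform a test, first try the canonical boxing, which takes polynomial time. If it does not pass, decide the test exactly by scanning $U_C$ from left to right.

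In each step, the next tuple joins an open box, or opens a new box with any capacities. Its box is then either left open or closed. Conditions (B1) and (B2) are checked at closing. Boxes have at most B tuples, at most L are open after each step, and none is open at the end.

A state of the scan records the members and capacities of the open boxes. It also records the loads accumulated so far by the at most L cells on the path from the current leaf to C. Adding a tuple changes only these loads, by amounts that the state determines. When the scan leaves $U_D$, the loads of D are final, so they are compared with its limits and discarded.

Loads lie between 0 and N, so there are at most K states per step. Each state has O(K) successors. Listing the reachable states therefore decides the test in time K² · poly(N). By Lemma 8, the scan is needed with probability at most δ/K². This proves property 3.

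*Unknown N.* For e = 0, 1, …, run an independent copy of the algorithm with bound $N_e=2^{2^e}$ and failure probability $\delta/2^{e+1}$. Send the i-th inserted tuple to the first copy with $i\le N_e$, and publish the groups of all copies.

A tuple affects only one copy, so (1) holds for the joint transcript. After N insertions, every copy in use has $N_e\le N^2$. Copy e has additive term O(2^{4e}), and these terms sum to O(log⁴ N). The bounds on group size and time carry over in the same way.

For the last statement of the theorem, take k = m+1 and ρ = 1/m. ∎

**Proof of Theorem 2.** Choose η as above. Choose ζ > 0 and ε > 0 so small that π = π₀ + ζ ≤ 1 and $\beta_\pi+(\lambda+4)\varepsilon\le\beta$. Let

$$B=\big\lceil\max\{\lambda/\varepsilon,\ \zeta^{-2}\ln(3N^2\lambda^k/\delta)\}\big\rceil .$$

The tests involve at most 3N² blocks in all, and the schedule determines them. Hoeffding's inequality [14] says that a sum of B independent 0/1 variables exceeds its mean by more than ζB with probability at most $e^{-2\zeta^2B}$. A union bound over the blocks and the sets of k−1 values shows that all blocks are light, except with probability δ.

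Now apply Lemmas 7 and 8, noting that Js is polylogarithmic in N. The total failure probability is at most 2δ, so run the construction with δ/2. An unknown N is handled as in Theorem 1. ∎

**Proof of Lemma 9.** Let T(1) contain equally many tuples of every value. Choose a uniformly random set W of m values, and let T(2) keep the tuples with values in W. Both tables are m-eligible, and |T(2)| = m|T(1)|/λ.

Let S(t) be the signature of t in the first release. It is independent of W. In the second release, a group with signature S has |S| rows and at most |S ∩ W| real tuples. So the number of rows is at least

$$\sum_{t\in T(2)}\frac{|S(t)|}{|S(t)\cap W|}.$$

Condition on S(t), with |S(t)| = x ≥ m, and on σ(t) ∈ W. Then |S(t) ∩ W| has expectation 1 + (x−1)θ, where θ = (m−1)/(λ−1) ≤ 1. By Jensen's inequality, the term of t has expectation at least x/(1 + (x−1)θ). This is nondecreasing in x, so it is at least its value at x = m. The bound thus holds on average over W, and hence for some W. ∎

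**Proof of Theorem 3.** For each set S of the partition, run an independent copy of the algorithm on the tuples with values in S. Use S as the domain, with k = m+1 and η = ln(1+1/m).

Only the publication phase changes. For an active cell with ℓ ≥ 1 live tuples, let $g=\min\{\ell,\max_vh_C(v)\}$, or g = ℓ after a failure. Publish g groups, each with the QI intervals of the cell and one row for every value of S. Sort the live tuples by value and deal them cyclically to these groups.

No value occurs more than g times, so no group receives a value twice. Every group hosting a tuple has signature S, so the output is m-invariant.

The number of counterfeits in each group depends only on ℓ and g. So the releases of a copy are still a function of its schedule and transcript. Changing σ(t) within its set S leaves the schedules of all copies unchanged. Inequality (1), summed over v ∈ S, then gives $\mathrm{risk}(t)\le e^\eta/(m+1)=1/m$.

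Now let the values be independent and uniform, and condition on the set that contains each value. Within each copy the values remain independent and uniform. Take a small ζ > 0, let π = m(1/M + ζ) ≤ 1, and choose B as in Theorem 2. Except with probability δ, every value occurs at most (1/M + ζ)B times in every block of the copy. All blocks are then light, so in a quiet run every test passes.

In its own test, a cell C is a single class. Hence $c_v(\sigma,C)\le(1/M+\zeta)|C|+B$. In a quiet run its groups therefore have at most

$$M\max_vh_C(v)\le(1+\beta_\pi+M\zeta+\varepsilon)|C|+3MA\le(1+\beta_\pi+M\zeta+3\varepsilon)\max\{|C|,s\}$$

rows. As ζ → 0,

$$\beta_\pi\to\frac{(m/M)(M-1)}{M-m-1+m/M}=\frac{m}{M-m}.$$

For small enough ζ and ε, Lemma 6 gives the stated bound. Finally, divide the allowed failure probability among the λ/M copies, and handle an unknown N as in Theorem 1. ∎
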